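# Near-optimal sample acquisition for many principal components from few sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—When samples can be bought from sources with different noise levels, an extreme point of the constraint polyhedron is known to be optimal for recovering one component by optimally weighted PCA. Under a single budget, one source is therefore enough. This already fails for two components, and we ask how far from the extreme points one must go to serve arbitrarily many. We work with the asymptotic performance, known variances, real-valued sample counts, and bounded polyhedral constraints. In the worst case over all instances, restricting to faces of dimension at most $m$ loses $\exp(-\pi\sqrt{2m/3}+O(\log m))$ for the most affected component and $\exp(-\pi\sqrt{4m/3}+O(\log m))$ on average over the components. Under a single budget, $(3/(4\pi^2)+o(1))\log^2(1/\delta)$ sources thus always suffice, and are sometimes necessary, to come within $\delta$ of the best average performance. This count is independent of the number of components, the number of available sources, the noise levels, and the costs.**

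***Index Terms*—heterogeneous quality, principal component analysis, rational approximation, sample acquisition design**

## I. Introduction

High-dimensional data are often pooled from sources that differ in noise level and cost, such as a few precise instruments and many cheap sensors. Optimally weighted PCA [2] is designed for such data. Before it can be run, one must choose the numbers of samples $\boldsymbol n=(n_1,\dots,n_L)$ to take from the $L$ sources. This choice is limited by supplies and by budgets of the form

$$\kappa_1n_1+\cdots+\kappa_Ln_L\le\tau,\qquad \kappa_1,\dots,\kappa_L,\tau>0. \tag{1}$$

In general, $\boldsymbol n$ must lie in a nonempty bounded polyhedron

$$\mathcal P:=\{\boldsymbol n\in\mathbb R_+^L:\boldsymbol A\boldsymbol n\preccurlyeq\boldsymbol b\}. \tag{2}$$

Hong and Balzano [1] proved that some extreme point of $\mathcal P$ is optimal for any one target component. Under (1) alone, a single source suffices. They also observed that different components can prefer different extreme points. However, a dataset is usually acquired once and used for all its components, and the best compromise need not be an extreme point.

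This leads to our question: *how many sources must be mixed to serve all the components at once?* For general constraints, the corresponding question is how large a face of $\mathcal P$ is needed. A standard dimension count gives a bound that grows with the number of components. We show that a tolerance $\delta$ removes this dependence. The worst-case answer is of order $\log^2(1/\delta)$, and we find its leading constant. Protecting every component takes asymptotically twice as many sources as protecting their average.

The extreme point theorem of [1] is the closest earlier result. Related work on heterogeneous sources treats the fundamental limits of rank-one estimation [3], budgeted collection from biased populations [4], and sparse recovery [5]. Support sizes are a classical topic in experimental design [6], [7], and exactly optimal Bayesian and maximin designs can need unboundedly many points [8]. Our tools come from rational approximation, where root-exponential rates go back to Newman [9]; see also [10]–[13]. Those works approximate a given function. Here the sources are prescribed, the constraints must be preserved, and the loss is an implicit nonlinear function of the acquisition. We know of no earlier answer to this question.

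Section II recalls the performance formula, and Section III states the main result. Sections IV and V give an example and two consequences. Section VI contains the proof.

## II. Data model and optimally weighted PCA

We use the model of [1], [2]. A sample from source $\ell$ is $\sum_{i=1}^k\sqrt{\lambda_i}\,z_i\boldsymbol u_i+\boldsymbol e\in\mathbb C^d$, where

- $\boldsymbol u_1,\dots,\boldsymbol u_k$ are orthonormal and $\lambda_1>\cdots>\lambda_k>0$,
- the coefficients $z_i$ are IID with mean zero and variance one,
- $\boldsymbol e$ has IID entries with mean zero, variance $v_\ell>0$, and a bounded moment of order greater than four.

To estimate $\boldsymbol u_i$, optimally weighted PCA gives source $\ell$ the weight $1/(v_\ell(v_\ell+\lambda_i))$ in the sample covariance and takes the $i$th eigenvector. Its performance is the squared inner product with $\boldsymbol u_i$. Let $d\to\infty$ with $k$, the variances, and the ratios $n_\ell/d$ fixed. By [2], the asymptotic performance is $\bar r(\lambda_i,\boldsymbol n)$, where $\bar r(\lambda,\boldsymbol n)$ is the root $x\in(0,1)$ of

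$$\sum_{\ell=1}^L\frac{n_\ell/d}{v_\ell/\lambda}\,\frac{1-x}{v_\ell/\lambda+x}=1, \tag{3}$$

or zero if there is no such root. All our results concern this function, with the variances known. It is continuous, is nondecreasing in $\lambda$, and is unchanged when all variances are scaled by a common factor.

It helps to rewrite (3) using

$$G_{\boldsymbol n}(t):=\sum_{\ell=1}^L\frac{\mu_\ell}{v_\ell+t},\qquad \mu_\ell:=\frac{n_\ell}{d\,v_\ell}, \tag{4}$$

which is linear in $\boldsymbol n$. With $t=\lambda x$, equation (3) becomes

$$\lambda(\lambda-t)G_{\boldsymbol n}(t)=1,\quad\text{equivalently}\quad t^2G_{\boldsymbol n}(t)=\frac{x^2}{1-x}. \tag{5}$$

Let $\Lambda(t,g):=(t+\sqrt{t^2+4/g})/2$, with $\Lambda(t,0):=\infty$. Then for every $t>0$,

$$t<\lambda\,\bar r(\lambda,\boldsymbol n)\iff\lambda>\Lambda(t,G_{\boldsymbol n}(t)). \tag{6}$$

For $\boldsymbol n\ne\boldsymbol 0$, the signal variance $\lambda=\Lambda(t,G_{\boldsymbol n}(t))$ increases continuously with $t$ and has performance $t/\lambda$.

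## III. Main result: acquisition on low-dimensional faces

Let $\mathcal P_m$ be the union of the faces of $\mathcal P$ of dimension at most $m$, so $\mathcal P_0$ is the set of extreme points. Define the worst-case losses from restricting to $\mathcal P_m$ as

$$\begin{aligned}
\delta_m^{\max}&:=\sup\ \min_{\tilde{\boldsymbol n}\in\mathcal P_m}\ \max_{1\le i\le k}\big[\bar r(\lambda_i,\boldsymbol n)-\bar r(\lambda_i,\tilde{\boldsymbol n})\big],\\
\delta_m^{\rm avg}&:=\sup\ \min_{\tilde{\boldsymbol n}\in\mathcal P_m}\ \frac1k\sum_{i=1}^k\big[\bar r(\lambda_i,\boldsymbol n)-\bar r(\lambda_i,\tilde{\boldsymbol n})\big].
\end{aligned}$$

The suprema run over all $d,k,L$, all signal and noise variances, all polyhedra (2), and all $\boldsymbol n\in\mathcal P$. Thus $\delta_m^{\max}$ measures how well $\mathcal P_m$ reproduces every tradeoff among the components. The loss $\delta_m^{\rm avg}$ is the largest possible gap between the best average performance on $\mathcal P$ and on $\mathcal P_m$.

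**Theorem 1** (Sharp exponents for low-dimensional faces)**.** *As $m\to\infty$,*

$$\delta_m^{\max}=e^{-\pi\sqrt{2m/3}+O(\log m)},\qquad \delta_m^{\rm avg}=e^{-\pi\sqrt{4m/3}+O(\log m)}. \tag{7}$$

*Both lower bounds hold already with $L=m+2$ sources and a single budget* (1)*. In those instances, the loss is incurred by every feasible acquisition that omits a source.*

*Remark 1* (Scope). The limit $d\to\infty$ is taken before the supremum over $k$, and sample counts are real-valued as in [1]. The lower bounds use many components and widely spread noise levels, so a given instance may need far fewer sources. We do not determine the polynomial factors in (7).

The upper bounds use an elementary fact:

> **(F)** Every extreme point of the intersection of $\mathcal P$ with $m$ linear equations lies in $\mathcal P_m$.

Indeed, a point in the relative interior of a face of larger dimension is the midpoint of a segment in that face along which all $m$ equations hold.

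*Remark 2* (Elementary bounds). Let $\xi_i:=\lambda_i\bar r(\lambda_i,\boldsymbol n)$. Maximize $G_{\tilde{\boldsymbol n}}(\xi_1)$ over $\mathcal P$ subject to $G_{\tilde{\boldsymbol n}}(\xi_i)=G_{\boldsymbol n}(\xi_i)$ for $i\ge2$. By (F) and (5), this gives a point of $\mathcal P_{k-1}$ that is at least as good as $\boldsymbol n$ for every component. The case $k=1$ is the theorem of [1]. Matching instead the performance levels $j/(m+1)$, $j=1,\dots,m$, and using monotonicity in $\lambda$ gives $\delta_m^{\max}\le1/(m+1)$.

To reach the rates in (7), we match $G_{\boldsymbol n}$ at other nodes. Take $\theta=1$ for the maximum loss and $\theta=2$ for the average loss. For a positive integer $N$, set

$$\epsilon:=e^{-\pi\sqrt{2\theta N/3}},\qquad W(t):=\min(\sqrt t,1/t),\qquad \rho(y):=\frac1{\theta\pi^2}\Big[\log\frac{W(e^y)}{\epsilon}\Big]_+. \tag{8}$$

The graph of $\rho$ is a triangle of area $3\log^2(1/\epsilon)/(2\theta\pi^2)=N$. Define nodes $t_1<\cdots<t_N$ in $[\epsilon^2,1/\epsilon]$ by

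$$\int_{-\infty}^{\log t_j}\rho(y)\,dy=j-\tfrac12. \tag{9}$$

**Algorithm 1** Sample acquisition simplification

*Input:* an instance, a nonzero $\boldsymbol n\in\mathcal P$, a dimension $m$, and $\theta\in\{1,2\}$.

1. Scale all variances so that $G_{\boldsymbol n}(1)=1$, and compute the nodes (9) with $N=m$.
2. Form $\mathcal Q:=\{\tilde{\boldsymbol n}\in\mathcal P:G_{\tilde{\boldsymbol n}}(t_j)=G_{\boldsymbol n}(t_j),\ j=1,\dots,m\}$.
3. If $\theta=1$, return any extreme point of $\mathcal Q$.
4. If $\theta=2$, let $\xi_i:=\lambda_i\bar r(\lambda_i,\boldsymbol n)$ and $D_i:=\lambda_i^{-1}(\lambda_i-\xi_i)^{-2}+|G_{\boldsymbol n}'(\xi_i)|$. For each set $I$ of consecutive indices, find an extreme point of $\mathcal Q$ maximizing $\sum_{i\in I}G_{\tilde{\boldsymbol n}}(\xi_i)/(\lambda_iD_i)$. Return the candidate with the best average performance.

Step 1 is possible because scaling by $a$ turns $G_{\boldsymbol n}(1)$ into $a^{-2}G_{\boldsymbol n}(1/a)$, which takes every positive value. The algorithm solves $O(k^2)$ linear programs, and its output lies in $\mathcal P_m$ by (F).

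## IV. Illustrative example

**Example 1.** Let $d=1000$ and $(\lambda_1,\lambda_2)=(4,1)$. Two sources have noise variances $0.1$ and $10$ and per-sample costs $2000$ and $1$. The budget is $10^5$. Solving (3) gives the following performances.

| Acquisition | Component 1 | Component 2 | Average |
|---|---|---|---|
| $(50,\,0)$ | 0.66 | 0.27 | 0.46 |
| $(0,\,10^5)$ | 0.91 | 0 | 0.46 |
| $(25,\,5\cdot10^4)$ | 0.86 | 0.22 | 0.54 |

The first two rows are the only nonzero extreme points, and each is optimal for one component. An even split of the budget keeps most of the benefit of each and beats both on average.

## V. Case studies and insights

### A. Number of sources under a single constraint

Under (1) alone, $\mathcal P$ is a simplex and points of $\mathcal P_m$ use at most $m+1$ sources. Inverting the bounds in Theorem 1 gives the following.

**Corollary 2** (Number of sources for a single budget)**.** *As $\delta\to0$, the worst-case number of sources needed under* (1) *to come within $\delta$ of the best average performance is*

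$$\Big(\frac{3}{4\pi^2}+o(1)\Big)\log^2\frac1\delta.$$

*The worst-case number needed to match a given feasible acquisition, losing at most $\delta$ on each component, is $(3/(2\pi^2)+o(1))\log^2(1/\delta)$.*

The upper bounds extend to $K$ budgets together with supply limits $n_\ell\le q_\ell$. A point of $\mathcal P_m$ has at least $L-m$ linearly independent active constraints. Hence all but at most $m+K$ sources are either unused or exhausted.

### B. Optimal acquisition for widely spread signal variances

Suppose the signal variances are evenly spaced quantiles of a continuous positive probability density $p$ on $(0,\infty)$. As $k\to\infty$, the average performance tends to

$$J_p(\boldsymbol n):=\int_0^\infty\bar r(\lambda,\boldsymbol n)\,p(\lambda)\,d\lambda.$$

The integrand is not concave in $\boldsymbol n$, but the integral can be.

**Proposition 3** (Every acquisition can be optimal)**.** *If $\lambda^2p(\lambda)$ is nondecreasing, then $J_p$ is concave. If the noise variances are also distinct, then every nonzero $\boldsymbol n\in\mathbb R_+^L$ is the unique maximizer of $J_p$ under some single budget* (1)*.*

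The condition holds, for example, for $p(\lambda)=(1+\lambda)^{-2}$. For such spectra an exact optimum can use any number of sources, so the tolerance in Corollary 2 is essential.

*Proof.* By (6) and Tonelli's theorem,

$$J_p(\boldsymbol n)=\int_0^\infty\psi_t(G_{\boldsymbol n}(t))\,dt,\qquad \psi_t(g):=\int_{\Lambda(t,g)}^\infty\frac{p(\lambda)}\lambda\,d\lambda. \tag{10}$$

Write $\Lambda=\Lambda(t,g)$ and $x=t/\Lambda$, so that $1/g=\Lambda^2(1-x)$. Differentiating $\Lambda(\Lambda-t)=1/g$ yields

$$\psi_t'(g)=\Lambda^2p(\Lambda)\,\frac{(1-x)^2}{2-x}. \tag{11}$$

As $g$ increases, $\Lambda$ decreases and $x$ increases, so (11) strictly decreases. Thus $\psi_t$ is strictly concave and $J_p$ is concave.

Given $\boldsymbol n\ne\boldsymbol 0$, choose

$$\kappa_\ell:=\frac1{d\,v_\ell}\int_0^\infty\frac{\psi_t'(G_{\boldsymbol n}(t))}{v_\ell+t}\,dt,\qquad\tau:=\sum_\ell\kappa_\ell n_\ell. \tag{12}$$

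These costs are positive. They are finite because $g\psi_t'(g)\le\psi_t(g)$, $J_p\le1$, and $1/(v_\ell+t)$ is at most a constant times $G_{\boldsymbol n}(t)$. The budget constraint on $\tilde{\boldsymbol n}$ reads

$$\int_0^\infty\psi_t'(G_{\boldsymbol n}(t))\,[G_{\tilde{\boldsymbol n}}(t)-G_{\boldsymbol n}(t)]\,dt\le0. \tag{13}$$

If the $v_\ell$ are distinct and $\tilde{\boldsymbol n}\neq\boldsymbol n$, then $G_{\tilde{\boldsymbol n}}\ne G_{\boldsymbol n}$ almost everywhere. Strict concavity and (13) then give $J_p(\tilde{\boldsymbol n})<J_p(\boldsymbol n)$. □

## VI. Proof of main result (Theorem 1)

Fix $\theta\in\{1,2\}$ and use the notation (8)–(9), with $N$ larger than an absolute constant. Write $X\lesssim Y$ if $X\le N^CY$ for an absolute constant $C$.

Stage 1 estimates products over the nodes. Stages 2 and 3 show that the loss is $\lesssim\epsilon$ with $N=m$. Stages 4 and 5 show that it can be $\gtrsim\epsilon$ with $N=m+2$. These two values of $\epsilon$ have bounded ratio, so (7) follows.

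**Stage 1** (The nodes). For $S\subseteq\{1,\dots,N\}$, let

$$B_S(\zeta):=\prod_{j\notin S}\frac{\zeta-\sqrt{t_j}}{\zeta+\sqrt{t_j}}.$$

This stage shows that

$$|B_S(\sqrt t)|\lesssim(\epsilon/W(t))^{1/\theta}\quad\text{for all }t>0\text{ and }|S|\le2, \tag{14}$$

$$|B_{\{j\}}(\sqrt{t_j})|\gtrsim(\epsilon/W(t_j))^{1/\theta}\quad\text{for all }j. \tag{15}$$

The idea of tapering the node density linearly on a logarithmic scale comes from rational approximation [10], [11].

Put $y=\log t$, $y_j=\log t_j$, and $U(y):=\log\coth(|y|/4)$. Then

$$-\log|B_S(\sqrt t)|=\sum_{j\notin S}U(y-y_j),\qquad\int_{\mathbb R}U=\pi^2,\qquad\int_{\mathbb R}|y|\,U(y)\,dy<\infty.$$

The truncation $U_N:=\min(U,U(1/N))$ has maximum and total variation $O(\log N)$. By (9), the counting function of the $y_j$ differs from $\int_{-\infty}^y\rho$ by at most $1/2$. Integration by parts therefore gives

$$\sum_jU_N(y-y_j)=(U_N*\rho)(y)+O(\log N).$$

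Since $\|\rho\|_\infty=O(\sqrt N)$ and $\int(U-U_N)=O(N^{-1}\log N)$, we have $U_N*\rho=U*\rho+O(1)$. Since $\rho$ is 1-Lipschitz, $U*\rho=\pi^2\rho+O(1)$. Hence, uniformly in $y$,

$$\sum_jU_N(y-y_j)=\frac1\theta\Big[\log\frac{W(t)}\epsilon\Big]_++O(\log N).$$

Now (14) follows because $U\ge U_N$ and dropping two terms changes this sum by $O(\log N)$. For (15), note that $W(t_j)\ge\epsilon$ and that the $y_j$ are at least $1/\|\rho\|_\infty\ge1/N$ apart. Thus $U(y_j-y_i)=U_N(y_j-y_i)$ for $i\ne j$.

Finally, if $W(t)\ge N\epsilon$, then $\rho$ has mass greater than one on $[\log t,\log 2t]$. In that case $[t,2t]$ contains a node.

**Stage 2** (Interpolation error). Let $N=m$. We may assume $\boldsymbol n\ne\boldsymbol 0$, since otherwise no loss is possible. Scale as in Algorithm 1 and take any $\tilde{\boldsymbol n}\in\mathcal Q$. Write $G=G_{\boldsymbol n}$, $\tilde G=G_{\tilde{\boldsymbol n}}$, and $\Delta=\tilde G-G$. This stage bounds $\Delta$ relative to the slope of $G$.

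Fix $t$ with $W(t)\ge N\epsilon$ and a node $t_j\in[t,2t]$. Since $\Delta(t_j)=0$,

$$\Delta(s)=(t_j-s)\sum_\ell\frac{\sigma_\ell}{v_\ell+s},\qquad\sigma_\ell:=\frac{\tilde\mu_\ell-\mu_\ell}{v_\ell+t_j},$$

and the sum vanishes at every other node.

We use the classical Chebyshev–Markov rational function; compare [12, Sec. 2.1]. Write $B=B_{\{j\}}$. Because $B(-\zeta)=1/B(\zeta)$, there is a rational function $R$ with

$$R(\zeta^2)=\tfrac12\big(B(\zeta)+1/B(\zeta)\big).$$

It is bounded at infinity, and its only poles are simple ones at $t_i$, $i\ne j$. Also $|R(-v)|\le1$ for $v>0$, since $|B|=1$ on the imaginary axis.

For $s>0$ not a node, partial fractions show that $v\mapsto(R(s)-R(-v))/(v+s)$ is a linear combination of the functions $1/(v+t_i)$, $i\ne j$. Its values at the $v_\ell$ therefore sum to zero against the $\sigma_\ell$. Consequently $\Delta(s)=(t_j-s)\Gamma(s)T(s)$, where

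$$\Gamma(s):=\frac{2B(\sqrt s)}{1+B(\sqrt s)^2},\qquad T(s):=\sum_\ell\frac{R(-v_\ell)\,\sigma_\ell}{v_\ell+s}.$$

By continuity, this identity holds for all $s>0$.

Let $H:=|G'(t)|$, $\tilde H:=|\tilde G'(t)|$, and $s\in[t/2,2t]$. Since $\mu_\ell,\tilde\mu_\ell\ge0$, both $|T(s)|$ and $s|T'(s)|$ are at most $2(H+\tilde H)$. Each factor of $B(\sqrt s)$ has derivative at most $1/(4s)$ in modulus, so (14) gives

$$|\Gamma(s)|+s|\Gamma'(s)|\le2|B(\sqrt s)|+\tfrac12\sum_{i\ne j}|B_{\{i,j\}}(\sqrt s)|\lesssim(\epsilon/W(t))^{1/\theta}.$$

As $|t_j-s|\le3s$, there is an absolute constant $C_1\ge1$ such that

$$|\Delta'(s)|\le\frac\beta3(H+\tilde H),\qquad\beta:=N^{C_1}(\epsilon/W(t))^{1/\theta}. \tag{16}$$

Set $\eta:=(10N^{C_1})^\theta\epsilon$, and call $t$ *central* if $W(t)\ge\eta$, i.e., if $t\in[\eta^2,1/\eta]$. For central $t$, (16) applies with $\beta\le1/10$. Taking $s=t$, where $|\Delta'(t)|=|\tilde H-H|$, shows that $\tilde H\le2H$. Using $\Delta(t_j)=0$ again, we conclude that

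$$|\Delta'(s)|\le\beta H\quad\text{and}\quad|\Delta(s)|\le2\beta tH\qquad\text{for }s\in[t/2,2t]. \tag{17}$$

**Stage 3** (Upper bounds). This stage converts (17) into bounds on performance. Let $t$ be central, and put

$$\lambda=\Lambda(t,G(t)),\qquad r=t/\lambda,\qquad\tilde r=\bar r(\lambda,\tilde{\boldsymbol n}),\qquad h=\min(t,\lambda-t).$$

The function $tG(t)$ is increasing and equals one at $t=1$. So (5) gives

$$r\le\sqrt t\ \text{ if }t\le1,\qquad1-r\le1/t\ \text{ if }t\ge1. \tag{18}$$

In particular, $h/\lambda\le W(t)$.

Let $\phi(s):=1/(\lambda(\lambda-s))-G(s)$. Then $\phi(t)=0$ and

$$D:=\phi'(t)=\frac{G(t)}{\lambda-t}+H.$$

Since $tH\le G(t)$, we have $tH\le hD$. For $|s-t|\le h/2$, the quantities $\lambda-s$ and $v_\ell+s$ lie between $1/2$ and $3/2$ times their values at $t$. On this interval, therefore,

$$\phi'(s)\ge\tfrac49D,\qquad|\phi''(s)|\le16D/h,\qquad|\Delta(s)|\le2\beta hD,\qquad|\Delta'(s)|\le\beta D.$$

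It follows that $\phi-\Delta$ changes sign between $t-5\beta h$ and $t+5\beta h$. By (5), its unique root in $(0,\lambda)$ is $\tilde t=\lambda\tilde r$, so $|\tilde t-t|\le5\beta h$. Expanding $\phi(\tilde t)=\Delta(\tilde t)$ about $t$ gives

$$|D(\tilde t-t)-\Delta(t)|\le\beta D(5\beta h)+\frac{8D}h(5\beta h)^2=205\beta^2hD.$$

We have thus shown that

$$|\tilde r-r|\le5\beta W(t),\qquad\Big|\tilde r-r-\frac{\Delta(t)}{\lambda D}\Big|\le205\beta^2W(t). \tag{19}$$

The central values of $t$ correspond to an interval $[\lambda_-,\lambda_+]$ of signal variances. Outside it, we use monotonicity in $\lambda$. For $\lambda<\lambda_-$, (18) gives $\bar r(\lambda,\boldsymbol n)\le\eta$. For $\lambda>\lambda_+$, (18) and (19) give $\bar r(\lambda,\tilde{\boldsymbol n})\ge1-2\eta$. In both cases the loss is at most $2\eta\lesssim\epsilon$.

If $\theta=1$, then $\beta W(t)=N^{C_1}\epsilon$. The first bound in (19) shows that every component loses $\lesssim\epsilon$, so $\delta_m^{\max}\lesssim\epsilon$.

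If $\theta=2$, then $\beta^2W(t)=N^{2C_1}\epsilon$. Consider the candidate in Algorithm 1 for $I=\{i:\lambda_i\in[\lambda_-,\lambda_+]\}$, or any candidate if $I$ is empty. Since $\boldsymbol n\in\mathcal Q$, it satisfies $\sum_{i\in I}\Delta(\xi_i)/(\lambda_iD_i)\ge0$. Summing the second bound in (19) over $I$ now gives $\delta_m^{\rm avg}\lesssim\epsilon$.

**Stage 4** (A hard instance). Let $L=N=m+2$. Take $v_\ell:=t_\ell$ and $n_\ell:=d\,v_\ell$, so that

$$G(t):=G_{\boldsymbol n}(t)=\sum_\ell\frac1{v_\ell+t}.$$

Use the probability density

$$p(\lambda):=\frac{\min\{\lambda/\epsilon,\ 1,\ (\epsilon\lambda)^{-1/2}\}}{(3+2\log(1/\epsilon))\,\lambda},$$

for which $\lambda^{3/2}p(\lambda)$ is nondecreasing, and the budget (12).

Let $\tilde{\boldsymbol n}$ be any feasible acquisition with $\tilde n_j=0$ for some $j$. Every point of $\mathcal P_m$ is of this kind. Define

$$\Delta:=G_{\tilde{\boldsymbol n}}-G,\qquad f:=\Delta/G\ge-1,\qquad M(t):=\min(t/v_j,v_j/t),$$

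and let $\nu$ be the probability measure $\tfrac32M(t)^3\,dt/t$ on $(0,\infty)$. This stage shows that the other sources cannot fully replace source $j$:

$$\int|f|\,d\nu\gtrsim(\epsilon/W(v_j))^{1/\theta}. \tag{20}$$

With $a=\sqrt{v_j}$, consider the rational function

$$\Phi(\zeta):=\Delta(-\zeta^2)\,B_{\{j\}}(\zeta)\Big(\frac{4a\zeta}{(\zeta+a)^2}\Big)^8\frac1\zeta.$$

The zeros of $B_{\{j\}}$ cancel the possible poles at $\sqrt{v_\ell}$ for $\ell\ne j$. So the only pole of $\Phi$ in the closed right half-plane is at $a$. The coefficient of $1/(v_j+t)$ in $\Delta$ is $-1$, so the residue there is $B_{\{j\}}(a)/(2v_j)$. Moreover, $\Phi(\zeta)=O(|\zeta|^{-11})$ at infinity.

At $\zeta=\pm\mathrm i\sqrt t$ we have $|B_{\{j\}}(\zeta)|=1$ and $|4a\zeta/(\zeta+a)^2|\le4\sqrt{M(t)}$. Integrating along the imaginary axis therefore gives

$$\frac{|B_{\{j\}}(a)|}{2v_j}\le\frac{4^8}{2\pi}\int_0^\infty|\Delta(t)|\,M(t)^4\,\frac{dt}t.$$

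Since $G(t)\le N/t\le N/(v_jM(t))$, this bound and (15) prove (20).

**Stage 5** (Lower bounds). This stage converts (20) into lost performance. Let $\Lambda=\Lambda(t,G(t))$ and $x=t/\Lambda$. By (11),

$$\omega(t):=t\,G(t)\,\psi_t'(G(t))=\Lambda p(\Lambda)\,\frac{x(1-x)}{2-x},$$

and the budget constraint (13) becomes

$$\int_0^\infty f\,\omega\,\frac{dt}t\le0. \tag{21}$$

We first show that

$$\omega(t)\gtrsim W(v_j)\,M(t)^3\quad\text{for all }t>0. \tag{22}$$

Put $q=t^2G(t)=x^2/(1-x)$. Up to absolute constant factors, $x$ equals $\min(1,\sqrt q)$ and $x(1-x)$ equals $W(q)$. At $t=v_j$ we have $t/2\le q\le Nt$. There, $x(1-x)\gtrsim W(v_j)$, and $\Lambda$ is within a factor $N^{O(1)}$ of $\max(\sqrt{v_j},v_j)\in[\epsilon,1/\epsilon]$. Hence $\Lambda p(\Lambda)\gtrsim1$ and $\omega(v_j)\gtrsim W(v_j)$.

For general $t$, note that

$$\frac{d\log q}{d\log t}\in[1,2],\qquad\frac{d\log x}{d\log q}=\frac{1-x}{2-x},\qquad\frac{d\log(1-x)}{d\log q}=\frac{-x}{2-x}.$$

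As functions of $\log t$, it follows that $\log(x(1-x))$ is 2-Lipschitz, while $\log\Lambda$ and $\log(\Lambda p(\Lambda))$ are 1-Lipschitz. Thus $\omega(t)\ge\tfrac12\omega(v_j)M(t)^3$, which proves (22).

*Maximum loss* ($\theta=1$). Write $f_-=\max(-f,0)$. Using (6) as in (10), then the concavity of $\psi_t$, then (21),

$$\begin{aligned}
\int_0^\infty[\bar r(\lambda,\boldsymbol n)-\bar r(\lambda,\tilde{\boldsymbol n})]_+\,p(\lambda)\,d\lambda
&=\int_0^\infty[\psi_t(G(t))-\psi_t(G_{\tilde{\boldsymbol n}}(t))]_+\,dt\\
&\ge\int_0^\infty f_-\,\omega\,\frac{dt}t\ \ge\ \frac12\int_0^\infty|f|\,\omega\,\frac{dt}t\ \gtrsim\ \epsilon.
\end{aligned} \tag{23}$$

The last step combines (20) and (22).

*Average loss* ($\theta=2$). Formula (11), evaluated at a general $g$, gives

$$g^{1/4}\psi_t'(g)=\Lambda^{3/2}p(\Lambda)\,\frac{(1-x)^{7/4}}{2-x},$$

which is nonincreasing in $g$. Integrating from $g$ to $(1+f)g$ shows that, for every $f\ge-1$,

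$$\psi_t((1+f)g)-\psi_t(g)\le g\psi_t'(g)\cdot\tfrac43\big[(1+f)^{3/4}-1\big]\le g\psi_t'(g)\,\big[f-c\,\chi(|f|)\big].$$

Here $\chi(z):=z^2/(1+z)$ and $c>0$ is an absolute constant. Such a $c$ exists because the ratio of $f-\tfrac43[(1+f)^{3/4}-1]$ to $\chi(|f|)$ is positive and continuous for $f\ne0$, with limits $1/8$ at zero and $1$ at infinity.

The function $\chi$ is convex and increasing. By (10), (21), (22), and Jensen's inequality,

$$J_p(\boldsymbol n)-J_p(\tilde{\boldsymbol n})\ge c\int_0^\infty\chi(|f|)\,\omega\,\frac{dt}t\gtrsim W(v_j)\,\chi\Big(\int|f|\,d\nu\Big)\gtrsim\epsilon. \tag{24}$$

The last step uses (20) and $W(v_j)\ge\epsilon$.

*Finitely many components.* Let $\lambda_i$ be the $(k-i+\tfrac12)/k$ quantile of $p$. The function $\bar r(\cdot,\boldsymbol n)-\bar r(\cdot,\tilde{\boldsymbol n})$ and its positive part each have total variation at most two. Their averages over $\lambda_1,\dots,\lambda_k$ therefore differ from their integrals against $p$ by at most $1/k$, uniformly in $\tilde{\boldsymbol n}$. Taking $k\ge N^C/\epsilon$ with $C$ large enough, (23) gives $\delta_m^{\max}\gtrsim\epsilon$ for $\theta=1$, and (24) gives $\delta_m^{\rm avg}\gtrsim\epsilon$ for $\theta=2$. □
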